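# A short proof of Ruppert's normality theorem for stochastic approximation of an implicit function

Claude

*Autonomous unpublished manuscript*

Ruppert (1981) proved asymptotic normality for a Robbins–Monro procedure with i.i.d. covariates and gains $n^{-\alpha}$, $\frac12<\alpha\le1$. His hypotheses include stability and growth conditions, a positive definite derivative at the root (with an eigenvalue bound if $\alpha=1$), convergent error variances, and a Lindeberg condition. We give a short proof of the whole theorem from a subset of his hypotheses. The characteristic function of the normalized estimate is divided by that of the proposed limit. One step of the procedure then does little more than contract the argument of this ratio toward the origin, where the ratio equals one. The only limit theorems quoted are the convergence of nonnegative supermartingales and Lévy's continuity theorem.

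*AMS subject classifications.* Primary 62L20; secondary 60F05.

*Key words and phrases.* Robbins–Monro procedure, asymptotic normality, characteristic functions.

## 1. Introduction

A system has mean response $M(x,s)$, where $x$ is a real input and $s$ is a covariate that can be observed but not set. One would like to learn, as a function of $s$, the input that makes the mean response zero. Ruppert (1981) represents this function as $\beta'U(s)$, with $U$ known and $\beta\in\mathbb R^k$ unknown. On seeing $s_n$, his procedure applies the input $\beta_n'U(s_n)$, records the response $Y_n$, and puts

$$\beta_{n+1}=\beta_n-n^{-\alpha}h(s_n)Y_nDU(s_n).\tag{1.1}$$

Here $h$ is a weight function and $D$ is a positive definite matrix. With $k=1$ and a constant covariate, this is the procedure of Robbins and Monro (1951). Ruppert's main result, his Theorem 3.1, gives the normal limit of $n^{\alpha/2}(\beta_n-\beta)$ for i.i.d. covariates, under conditions discussed in Section 2.

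His proof obtains almost sure convergence from the theorem of Robbins and Siegmund (1971). It then shows that a moment of $\|\beta_n-\beta\|$ tends to zero and verifies the hypotheses of Theorem 2.2 of Fabian (1968), where much of the work lies. Fabian's argument is the simplest that I know in this generality; Renlund (2011) gives a detailed one-dimensional version. It has three stages, each relying on a lemma of the type introduced by Chung (1954).

(a) The process is shown to be close to a second process, which obeys a linear recursion with nonrandom coefficients.

(b) The characteristic functions of the second process are compared with a recursively defined auxiliary sequence.

(c) The limit of that sequence is found by running a third process, with Gaussian errors, and analyzing its covariance recursion.

Later treatments also pass through a linear process. Fort (2015) applies a martingale central limit theorem to it, assuming two derivatives and more than two moments. Zhang (2016) does so under a Lindeberg condition, for gains $1/n$. Haque, Wang, Zhang and Maguluri (2026) and Kong and Srikant (2026) obtain Wasserstein rates under more smoothness than Ruppert assumes.

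The proof below needs no linear or Gaussian comparison process, no auxiliary sequence of functions, and no covariance recursion. It uses neither Chung's lemma nor any central limit theorem. If $Z_n$ is the normalized error of the nonlinear procedure and $V$ is the proposed covariance, we study

$$\psi_n(t)=e^{t'Vt/2}\,Ee^{it'Z_n}.\tag{1.2}$$

After a truncation that bounds $E\|Z_n\|^2$ (Lemma 3.1), one Taylor expansion gives $\psi_{n+1}(t)\approx\psi_n(A_nt)$ for a contraction $A_n$ (Lemma 3.2). Iteration yields $\psi_n(t)\to1$, which is Theorem 3.1. Theorem 3.2 records what the same proof gives when $\beta'U$ only approximates the unknown function.

The individual devices are known. The supermartingale in Lemma 3.1 is the one constructed by Robbins and Siegmund, and altering the regression function away from its root goes back to Hodges and Lehmann (1956). The one-step expansion of the characteristic function is Fabian's. A compensating Gaussian factor is familiar from martingale central limit theory (Brown, 1971). Looking back over a fixed amount of accumulated gain is standard in the diffusion approach (Kushner and Yin, 2003). The contribution here is to combine these devices so that (a)–(c) are replaced by one telescoping sum.

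## 2. Notation and assumptions

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $A^{(ij)}$ is an entry of the matrix $A$, and $\chi$ denotes an indicator. Positive definite (p.d.) matrices are understood to be symmetric. The letter $K$ stands for finite nonrandom constants, independent of $n$, which may change from line to line.

Fix $\frac12<\alpha\le1$ and put $a_n=n^{-\alpha}$. Let $\theta=1$ if $\alpha=1$, and $\theta=0$ otherwise. Then

$$\sum a_n=\infty,\qquad\sum a_n^2<\infty,\qquad a_n/a_{n+1}=1+\theta a_n+o(a_n).\tag{2.1}$$

Call a nonnegative sequence $\varepsilon_n$ *null* if $\varepsilon_n\to0$, or if $\alpha=1$ and $n^{-1}\sum_{j\le n}\varepsilon_j\to0$.

The covariates take values in a probability space $(S,\mathscr S,\mu)$. The maps $M:\mathbb R\times S\to\mathbb R$, $h:S\to\mathbb R$ and $U:S\to\mathbb R^k$ are measurable, and $\beta_n$ obeys (1.1). Write

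$$\Phi(\gamma,s)=h(s)M(\gamma'U(s),s)U(s),\qquad e_n=Y_n-M(\beta_n'U(s_n),s_n).$$

**Assumptions.**

**C1.** The integral $H(\gamma)=\int\Phi(\gamma,s)\,d\mu(s)$ exists and is finite for all $\gamma$. Also $H(\beta)=0$, and for $0<\eta<1$,
$$\inf_{\eta<\|\gamma-\beta\|<1/\eta}(\gamma-\beta)'H(\gamma)>0.$$

**C2.** For all $\gamma$, $\int\|\Phi(\gamma,s)\|^2d\mu(s)\le K\|\gamma-\beta\|^2$.

**C3.** The function $H$ has a p.d. total derivative $B$ at $\beta$, and $\int h^2\|U\|^2d\mu<\infty$. Put $C=\int h^2UU'd\mu$.

**C4.** The matrix $D$ is p.d., $P$ is orthogonal, and $P'B^{1/2}DB^{1/2}P=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, with every $\lambda_i>\theta/2$.

**C5.** There are $\sigma$-algebras $\mathscr F_n\subset\mathscr F_n^*\subset\mathscr F_{n+1}$ with the following properties. The vector $\beta_1$ is $\mathscr F_1$-measurable and square integrable. The covariate $s_n$ is $\mathscr F_n^*$-measurable, has law $\mu$, and is independent of $\mathscr F_n$. The error $e_n$ is $\mathscr F_{n+1}$-measurable, and $E(e_n\mid\mathscr F_n^*)=0$. The variances $\sigma_n^2=E(e_n^2\mid\mathscr F_n^*)$ are finite and converge almost surely to a constant $\sigma^2$.

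**C6.** For each $r>0$, the sequence $\sigma_{r,n}^2=Ee_n^2\chi\{a_ne_n^2\ge r\}$ is null.

**Remarks.** Ruppert's hypotheses imply these. Conditions C1, C2, C4 and C6 are his A1, A2, A7–A9 and A14. Condition C3 is part of his A5–A6, and C5 is part of his A11–A13. Under his assumptions $B=\int hFUU'd\mu$, where $F(s)$ is the derivative of $M(\cdot,s)$ at $\beta'U(s)$. We do not use his alternative "A3 or A4", his fourth moment condition A10, or the mean square convergence of $\sigma_n^2$ in A12.

We write $E_n$ for conditional expectation given $\mathscr F_n$. Two textbook facts will be quoted. First, a nonnegative supermartingale converges almost surely to a finite limit. Second, if characteristic functions converge pointwise to a function continuous at $0$, then the limit is a characteristic function and the corresponding laws converge weakly (Lévy's theorem).

## 3. Asymptotic normality of the estimates

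**Theorem 3.1.** *Under* C1–C6,
$$n^{\alpha/2}(\beta_n-\beta)\to_{\mathscr D}N(0,\sigma^2B^{-1/2}P\mathscr MP'B^{-1/2}),$$
*where* $\mathscr M^{(ij)}=(P'B^{1/2}DCDB^{1/2}P)^{(ij)}/(\lambda_i+\lambda_j-\theta)$.

We first change coordinates. The matrix $T=B^{-1/2}P\Lambda^{1/2}$ satisfies $TT'=D$ and $T'BT=\Lambda$. Put

$$X_n=T^{-1}(\beta_n-\beta),\qquad G(x,s)=T'\Phi(\beta+Tx,s),\qquad w_n=h(s_n)T'U(s_n),\qquad\xi_n=w_ne_n.$$

Then (1.1) reads

$$X_{n+1}=X_n-a_n\{G(X_n,s_n)+\xi_n\}.\tag{3.1}$$

With $g(x)=\int G(x,s)\,d\mu(s)$, conditions C1–C3 give

$$\int\|G(x,s)\|^2d\mu(s)\le K\|x\|^2,\qquad g(x)=\Lambda x+o(\|x\|)\ \text{ as }x\to0,\qquad\inf_{\eta<\|x\|<1/\eta}x'g(x)>0.\tag{3.2}$$

Let $\Sigma=\sigma^2Ew_1w_1'=\sigma^2T'CT$ and $L=\Lambda-\frac\theta2I$. Define $V^{(ij)}=\Sigma^{(ij)}/(\lambda_i+\lambda_j-\theta)$, so that

$$LV+VL=\Sigma.\tag{3.3}$$

Since $T\Lambda^{1/2}=DB^{1/2}P$, we have $\Lambda^{1/2}V\Lambda^{1/2}=\sigma^2\mathscr M$. Thus the covariance in the theorem is $TVT'$, and we must show that

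$$Z_n:=a_n^{-1/2}X_n\to_{\mathscr D}N(0,V).$$

Two lemmas are needed. Throughout, fix $c>0$ with $\theta/2+c<\min_i\lambda_i$.

**Lemma 3.1.** *Assume* C1–C6 *and let $\varepsilon>0$. One can alter $G$ and the $e_n$, preserving* (3.2), C5 *and* C6, *so that* (3.1) *has an adapted solution from some nonrandom index $N$ on with*

$$\sigma_n^2\le K,\qquad E\|Z_n\|^2\le K\qquad(n\ge N).\tag{3.4}$$

*With probability at least $1-\varepsilon$, this solution equals the original one for all $n\ge N$.*

**Proof.** Choose $K_1>\sigma^2$ with $\Pr(\sup_n\sigma_n^2>K_1)<\varepsilon/2$. Replace $e_n$ by $e_n\chi\{\sigma_n^2\le K_1\}$ and rerun (3.1) from $X_1$. The indicator is $\mathscr F_n^*$-measurable and almost surely equals $1$ for large $n$, and $|e_n|$ has not increased. So C5 and C6 persist.

Now $E_n\xi_n=0$, $E_n\|\xi_n\|^2\le K$ and $E_nG(X_n,s_n)=g(X_n)$. Squaring (3.1) gives, for a constant $K_0$,

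$$E_n\|X_{n+1}\|^2\le\|X_n\|^2-2a_nX_n'g(X_n)+K_0a_n^2(1+\|X_n\|^2).\tag{3.5}$$

Since $x'g(x)\ge0$, every $X_n$ is square integrable. The products $\pi_n=\prod_{j\ge n}(1+K_0a_j^2)$ decrease to $1$, and by (3.5)

$$\pi_n(1+\|X_n\|^2)+2\sum_{j<n}a_jX_j'g(X_j)$$

is a nonnegative supermartingale. It converges almost surely. Hence the nondecreasing sum has a finite limit, and then so does $\|X_n\|$. By (3.2) and $\sum a_j=\infty$, a positive limit of $\|X_n\|$ would make the sum diverge. Therefore $X_n\to0$ almost surely.

By (3.2) there is $\delta>0$ such that

$$x'g(x)\ge(\theta/2+c)\|x\|^2\tag{3.6}$$

for $\|x\|\le\delta$. Choose $N$ with $\Pr(\sup_{n\ge N}\|X_n\|>\delta)<\varepsilon/2$. Redefine $G(x,s)=\Lambda x$ for $\|x\|>\delta$, and rerun (3.1) from $X_N$. The two alterations together change the path with probability less than $\varepsilon$.

Both (3.2) and (3.5) persist, possibly with larger constants, and (3.6) now holds for all $x$. By (2.1), the numbers $z_n=E\|Z_n\|^2$ therefore satisfy, for large $n$,

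$$z_{n+1}\le\frac{a_n}{a_{n+1}}\Big\{\big(1-(\theta+2c)a_n+K_0a_n^2\big)z_n+K_0a_n\Big\}\le(1-ca_n)z_n+2K_0a_n\le\max(z_n,2K_0/c).$$

So they are bounded. □

Define $\psi_n$ by (1.2), and introduce the diagonal matrices

$$A_n=(a_n/a_{n+1})^{1/2}(I-a_n\Lambda)=I-a_nL+o(a_n).$$

**Lemma 3.2.** *For the altered process of Lemma* 3.1 *and each $\rho>0$, there is a null sequence $\varepsilon_n$ such that*

$$|\psi_{n+1}(t)-\psi_n(A_nt)|\le a_n\varepsilon_n\qquad(\|t\|\le\rho,\ n\ge N).$$

**Proof.** All estimates below are uniform in $\|t\|\le\rho$. Put $R_n=G(X_n,s_n)-\Lambda X_n$ and $q_n=a_na_{n+1}^{-1/2}\sim a_n^{1/2}$. By (3.1),

$$t'Z_{n+1}=(A_nt)'Z_n+u+v,\qquad u=-q_nt'\xi_n,\quad v=-q_nt'R_n.$$

Here $E_nu=0$ and $Eu^2=O(a_n)$. As for $v$, we have $E_nR_n=g(X_n)-\Lambda X_n$. For each $\eta>0$, (3.2) supplies $K_\eta$ with

$$\|g(x)-\Lambda x\|\le\eta\|x\|+K_\eta\|x\|^2\quad\text{for all }x.\tag{3.7}$$

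Since $E\|X_n\|^2\le Ka_n$, it follows that $E\|E_nR_n\|=o(a_n^{1/2})$. Also $E\|R_n\|^2\to0$ by (3.2). Hence, using the Cauchy–Schwarz inequality for the last term,

$$E|E_nv|+Ev^2+E|uv|=o(a_n).\tag{3.8}$$

The identity $e^{i(u+v)}=e^{iu}+iv+iv(e^{iu}-1)+e^{iu}(e^{iv}-1-iv)$ and Taylor's formula give

$$\big|e^{i(u+v)}-1-iu-iv+\tfrac12u^2\big|\le u^2\min(1,|u|)+|uv|+v^2.$$

Moreover $E_nu^2=q_n^2E_n[\sigma_n^2(t'w_n)^2]$, while $t'\Sigma t=E_n[\sigma^2(t'w_n)^2]$. So (3.8) yields

$$E\big|E_ne^{i(u+v)}-1+\tfrac12a_nt'\Sigma t\big|\le Ka_n\ell_n+o(a_n),\tag{3.9}$$

where

$$\ell_n=E\big[\|w_n\|^2|\sigma_n^2-\sigma^2|\big]+E\big[\|\xi_n\|^2\min(1,a_n^{1/2}\|\xi_n\|)\big].$$

To see that $\ell_n$ is null, take $b>0$ and $r=b^{-4}$. Where $\|w_n\|>b$, condition on $\mathscr F_n^*$ and use $\sigma_n^2\le K$. Where $\|w_n\|\le b$, either $a_ne_n^2\ge r$ or $a_n^{1/2}\|\xi_n\|\le1/b$. Thus, with $K$ independent of $b$,

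$$\ell_n\le KE\|w_1\|^2\chi\{\|w_1\|>b\}+K/b+b^2\big(E|\sigma_n^2-\sigma^2|+\sigma_{r,n}^2\big).$$

The last term is null by bounded convergence and C6. The other two do not depend on $n$ and vanish as $b\to\infty$. So $\ell_n$ is null.

Because $Z_n$ is $\mathscr F_n$-measurable, (3.9) implies

$$\big|Ee^{it'Z_{n+1}}-(1-\tfrac12a_nt'\Sigma t)\,Ee^{i(A_nt)'Z_n}\big|\le Ka_n\ell_n+o(a_n).$$

Multiply by $e^{t'Vt/2}$. By (3.3) we have $A_nVA_n=V-a_n\Sigma+o(a_n)$, and so

$$e^{t'Vt/2}(1-\tfrac12a_nt'\Sigma t)=e^{(A_nt)'V(A_nt)/2}+o(a_n).$$

The lemma follows, with $\varepsilon_n=K\ell_n+o(1)$. □

**Proof of Theorem 3.1.** Consider first the altered process. Fix $t\ne0$ and $\tau>0$, and take $\varepsilon_n$ from Lemma 3.2 with $\rho=\|t\|$. For large $n$, let $m=m(n)$ be the largest index with $a_m+\dots+a_{n-1}\ge\tau$. This sum is at most $\tau+1$, and $m\to\infty$. Consequently

$$\sum_{j=m}^{n-1}a_j\varepsilon_j\to0.\tag{3.10}$$

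This is immediate if $\varepsilon_j\to0$. If $\alpha=1$, then $\log(n/m)\le\tau+1$, so the sum in (3.10) is at most $e^{\tau+1}n^{-1}\sum_{j\le n}\varepsilon_j$, which tends to zero.

Put $t_n=t$ and $t_j=A_jt_{j+1}$ for $m\le j<n$. For large $j$, the diagonal entries of $A_j$ lie in $[0,1-ca_j]$. So for large $n$ we have $\|t_j\|\le\|t\|$ and $\|t_m\|\le e^{-c\tau}\|t\|$. By (3.4),

$$|\psi_m(t_m)-1|\le|e^{t_m'Vt_m/2}-1|+\|t_m\|\,E\|Z_m\|\le Ke^{-c\tau},$$

with $K$ independent of $\tau$. Summing the differences $\psi_{j+1}(t_{j+1})-\psi_j(t_j)$ and applying Lemma 3.2, we obtain

$$|\psi_n(t)-1|\le Ke^{-c\tau}+\sum_{j=m}^{n-1}a_j\varepsilon_j.$$

Let $n\to\infty$ and then $\tau\to\infty$. This gives $Ee^{it'Z_n}\to e^{-t'Vt/2}$.

For $n\ge N$, the characteristic functions of the original and altered $Z_n$ differ by at most $2\varepsilon$. As $\varepsilon$ is arbitrary and $V$ does not depend on it, the same limit holds for the original process. Lévy's theorem completes the proof. □

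**Remark.** Taking $\gamma=\beta$ in C2, which is Ruppert's A2, forces $\Phi(\beta,s)=0$ for almost every $s$. This generally fails when $\beta'U$ only approximates the unknown function. The proof extends to that case, and the covariance acquires an extra term.

**Theorem 3.2.** *Assume* C1 *and* C3–C6. *In place of* C2, *suppose that $\int\|\Phi(\gamma,s)\|^2d\mu(s)\le K(1+\|\gamma-\beta\|^2)$ for all $\gamma$, and that $\Phi(\gamma,\cdot)\to\Phi(\beta,\cdot)$ in $L^2(\mu)$ as $\gamma\to\beta$. Then the conclusion of Theorem* 3.1 *holds with the product $\sigma^2C$ replaced by*

$$\sigma^2C+\int\Phi(\beta,s)\Phi(\beta,s)'\,d\mu(s).$$

**Proof.** Let $\zeta_n=G(0,s_n)$, so that $E_n\zeta_n=g(0)=0$. Subtract $G(0,s)$ from $G(x,s)$ and add $\zeta_n$ to $\xi_n$. This changes neither (3.1) nor $g$. The first bound in (3.2) becomes

$$\int\|G(x,s)\|^2d\mu(s)\le\eta+K_\eta\|x\|^2\quad\text{for every }\eta>0.$$

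This suffices for (3.5), hence for Lemma 3.1 with the bound so modified, and also for (3.7) and (3.8).

Since $\zeta_n$ is $\mathscr F_n^*$-measurable, $E_n\xi_n\xi_n'$ increases by exactly $E\zeta_1\zeta_1'$. Add this matrix to $\Sigma$, and define $V$ accordingly.

Finally, the function $\phi_n(y)=y^2\min(1,a_n^{1/2}y)$ is increasing on $[0,\infty)$ and satisfies $\phi_n(y+z)\le8\phi_n(y)+8\phi_n(z)$. Also $E\phi_n(\|\zeta_1\|)\to0$ by dominated convergence. So $\ell_n$ remains null, and the rest of the proof is unchanged. □

## References

Brown, B. M. (1971). Martingale central limit theorems. *Ann. Math. Statist.* **42** 59–66.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25** 463–483.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.* **19** 60–80.

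Haque, S. U., Wang, Z., Zhang, Z. and Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

Hodges, J. L., Jr. and Lehmann, E. L. (1956). Two approximations to the Robbins–Monro process. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 95–104. Univ. California Press.

Kong, S. T. and Srikant, R. (2026). Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, New York.

Renlund, H. (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non-negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.) 233–257. Academic, New York.

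Ruppert, D. (1981). Stochastic approximation of an implicitly defined function. *Ann. Statist.* **9** 555–566.

Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658.
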